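\documentclass[a4paper,12pt]{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A short convergence proof for stochastic gradient descent on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent minimizes a cost function from noisy samples of its gradient. Bonnabel proved that on a Riemannian manifold, if the iterates stay in a compact set, the cost converges and its gradient tends to zero almost surely. In this paper we give a shorter proof. The delicate point is the convergence of the gradient, for which earlier proofs use a second quasi-martingale or a study of excursions. We obtain it from the convergence of a bounded monotone sequence, built from the cube of the gradient norm. The same lines cover retractions, and the method also proves Bonnabel's theorem on Hadamard manifolds, where the noise may be unbounded.
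\end{abstract}

\section{Introduction}

Stochastic approximation solves optimization problems through many small corrections, each computed from one random observation. The running average of a stream of measurements is the simplest instance: every new measurement pulls the estimate towards itself, with a weight that decreases over time. The theory goes back to Robbins and Monro \cite{robbins}. Bonnabel \cite{bonnabel} extended the almost sure (a.s.) convergence of stochastic gradient descent to non-convex costs on Riemannian manifolds.

The standard proofs share their first step. A Taylor expansion and a martingale argument \cite{siegmund,bottou} show that the cost converges and that $\sum\gamma_tg_t^2<\infty$, where $\gamma_t$ is the step size and $g_t$ the norm of the gradient at time $t$. The work lies in deducing that $g_t\to0$. Bonnabel, following Bottou \cite{bottou}, expands $g_t^2$ to second order and applies Fisk's quasi-martingale theorem \cite{fisk} a second time, which requires third derivatives of the cost. Bertsekas and Tsitsiklis \cite{bertsekas} analyze the time intervals during which $g_t$ crosses between two levels. The shortest route known to us, used by Li and Orabona \cite{li}, appeals to a lemma on real sequences going back to Alber, Iusem and Solodov \cite{alber}. The crossing argument, by contradiction, is then found in the usual proof of that lemma (see \cite{neri} for a quantitative study). Wu \cite{wu} gives Riemannian versions of the last two approaches.

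We replace this second step by the tangent line inequality
$$
x^3-y^3\leq 3x^2(x-y),\qquad x,y\geq0.
$$
It shows that, on each trajectory, $g_t^3$ becomes nondecreasing once a multiple of $\sum_{s<t}\gamma_sg_s^2$ is added to it. The idea has a continuous-time ancestor in control theory, where integrating the derivative of a power of a function is a known way to prove lemmas of Barb\u{a}lat type: see Tao \cite{tao}, and also \cite[Section 2]{farkas}. Our contribution is to observe that convexity carries this device over to the discrete random iteration with no error term, even for unbounded noise. The theorems themselves are Bonnabel's.

Section \ref{setting:sec} recalls the algorithms and explains the idea. Section \ref{conv:sec} proves the three convergence theorems of \cite{bonnabel}, with their original numbering. The whole proof of the first two consists of Lemma \ref{taylor:lem} and the two paragraphs following Theorem \ref{thm1}. Section \ref{examples:sec} revisits two examples. The only martingale result we use is Doob's convergence theorem, and Appendix A shows that even this can be avoided in the compact case. Appendix B recalls the geometry needed for Hadamard manifolds.

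\section{Stochastic gradient on Riemannian manifolds}\label{setting:sec}

\subsection{The algorithms}

Let $\MM$ be a smooth connected Riemannian manifold and let $C:\MM\to\RR$ be a twice continuously differentiable cost function (three derivatives are assumed in \cite{bonnabel}). The observations $z_0,z_1,\dots$ are independent, with a common law on a measurable space $\mathcal Z$. The noisy gradient is a measurable map $(z,w)\mapsto H(z,w)\in T_w\MM$ with $\EE_zH(z,w)=\nabla C(w)$. The step sizes $\gamma_t\geq0$ are deterministic, and throughout the paper they satisfy
\begin{equation}\label{step:eq}
\sum\gamma_t^2<\infty,\qquad\sum\gamma_t=\infty.
\end{equation}
Starting from a given point $w_0$, the basic algorithm is
\begin{equation}\label{exp:eq}
w_{t+1}=\exp_{w_t}\bigl(-\gamma_tH(z_t,w_t)\bigr).
\end{equation}
A twice continuously differentiable \emph{retraction} \cite{absil} is a $C^2$ map $(w,u)\mapsto R_w(u)$ from $T\MM$ to $\MM$ that agrees with the exponential to first order, that is, $R_w(0)=w$ and $\frac{d}{ds}R_w(su)|_{s=0}=u$. It defines the variant
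\begin{equation}\label{retr:eq}
w_{t+1}=R_{w_t}\bigl(-\gamma_tH(z_t,w_t)\bigr).
\end{equation}
We write $g_t=\norm{\nabla C(w_t)}$ and $x_+=\max(x,0)$, and we let $\EE_t$ denote expectation conditional on $z_0,\dots,z_{t-1}$. These variables determine $w_t$ and are independent of $z_t$, so $\EE_tH(z_t,w_t)=\nabla C(w_t)$.

\subsection{Limits of summability: a motivating example}

The bound $\sum\gamma_tg_t^2<\infty$ does not by itself force $g_t\to0$. A standard counterexample is $\gamma_t=1/(t+1)$, with $g_t=1$ when $t$ is a square and $g_t=0$ otherwise. One must also use the fact that the gradient cannot drop abruptly. In continuous time, if $g\geq0$ and $g'\geq-L$, then
$$
\frac{d}{dt}\Bigl(g(t)^3+3L\int_0^tg(s)^2ds\Bigr)=3g(t)^2\bigl(g'(t)+L\bigr)\geq0.
$$
Hence $g$ has a limit if it is bounded and square integrable. The cube is the right power because its derivative is proportional to the quantity we know how to integrate.

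\section{Convergence results}\label{conv:sec}

We use Doob's theorem in the following form \cite[Chapter 11]{williams}: a supermartingale that is bounded below by a constant converges a.s.\ to a finite limit. In the compact case, the manifold enters only through two calculus estimates.

\begin{lem}\label{taylor:lem}
Let $R$ be a $C^2$ retraction, $K\subset\MM$ a compact set, and $\rho>0$. There is a constant $L$ such that, for all $w\in K$ and $u\in T_w\MM$ with $\norm u\leq\rho$,
\begin{align}
\abs{C(R_w(u))-C(w)-\langle\nabla C(w),u\rangle}&\leq L\norm u^2,\label{cost:eq}\\
\norm{\nabla C(w)}-\norm{\nabla C(R_w(u))}&\leq L\norm u.\label{grad:eq}
\end{align}
\end{lem}

\begin{proof}
Consider the curves $c(s)=R_w(se)$ with $w\in K$, $\norm e=1$ and $0\leq s\leq\rho$. Both $(C\circ c)''(s)$ and the covariant derivative of $\nabla C$ along $c$ are continuous in $(w,e,s)$, which ranges over a compact set. Let $L$ bound their norms. Since $c(0)=w$ and $c'(0)=e$, Taylor's formula gives \eqref{cost:eq}. In a parallel orthonormal frame along $c$, the vector $\nabla C(c(s))$ moves with speed at most $L$, which gives \eqref{grad:eq}.
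\end{proof}

\subsection{Convergence on compact sets}

\begin{thm}\label{thm1}
Let the injectivity radius of $\MM$ be bounded below by a positive constant, and let $w_t$ follow \eqref{exp:eq}. Assume that all the $w_t$ lie in a compact set $K$, and that $\norm{H(z,w)}\leq A$ on $\mathcal Z\times K$ for some $A>0$. Then, almost surely, $C(w_t)$ converges and $\nabla C(w_t)\to0$.
\end{thm}

The bound on the injectivity radius lets every geodesic be prolonged indefinitely. Thus $R=\exp$ is defined on all of $T\MM$ and is a smooth retraction. We make no other use of this bound.

\begin{proof}
The steps $u_t=-\gamma_tH(z_t,w_t)$ satisfy $\norm{u_t}\leq A\gamma_t$ and $\EE_tu_t=-\gamma_t\nabla C(w_t)$. Take $L$ from Lemma \ref{taylor:lem} with $\rho=A\sup_t\gamma_t$. By \eqref{cost:eq}, the bounded process $Y_t=C(w_t)+LA^2\sum_{s\geq t}\gamma_s^2$ satisfies
\begin{equation}\label{descent:eq}
\EE_tY_{t+1}\leq Y_t-\gamma_tg_t^2.
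\end{equation}
It is a supermartingale, so it converges a.s., and so does $C(w_t)$. Taking expectations in \eqref{descent:eq} and summing gives $\EE\sum\gamma_tg_t^2<\infty$. Hence, almost surely,
\begin{equation}\label{sums:eq}
\sum\gamma_tg_t^2<\infty\qquad\text{and}\qquad\sum g_t^2\norm{u_t}<\infty.
\end{equation}

Fix a trajectory satisfying \eqref{sums:eq}. By the convexity of $x^3$ on $[0,\infty)$ and by \eqref{grad:eq},
$$
g_t^3-g_{t+1}^3\leq3g_t^2(g_t-g_{t+1})\leq3Lg_t^2\norm{u_t}.
$$
In other words, the sequence
\begin{equation}\label{mono:eq}
g_t^3+3L\sum_{s<t}g_s^2\norm{u_s}
\end{equation}
is nondecreasing. It is bounded, by \eqref{sums:eq} and the compactness of $K$, so it converges. Therefore $g_t$ converges. Its limit is $0$, because $\sum\gamma_tg_t^2<\infty$ while $\sum\gamma_t=\infty$.
\end{proof}

Since the sequence \eqref{mono:eq} lies below its limit, the proof also yields the explicit bound $g_t^3\leq3LA\sum_{s\geq t}\gamma_sg_s^2$, valid a.s.\ for all $t$.

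\subsection{Convergence with a retraction}

\begin{thm}\label{thm2}
Let $R$ be a twice continuously differentiable retraction, and let $w_t$ follow \eqref{retr:eq}. Assume that all the $w_t$ lie in a compact set $K$, and that $\norm{H(z,w)}\leq A$ on $\mathcal Z\times K$ for some $A>0$. Then, almost surely, $C(w_t)$ converges and $\nabla C(w_t)\to0$.
\end{thm}

\begin{proof}
The proof of Theorem \ref{thm1} uses the exponential only through Lemma \ref{taylor:lem}, so it applies word for word.
\end{proof}

No comparison with geodesic steps is needed. It is already known that the assumptions made in \cite{bonnabel} on the injectivity radius and on third derivatives can be dropped from this theorem, see \cite{wu}.

\subsection{Convergence on Hadamard manifolds}

Now let $\MM$ be a Hadamard manifold, that is, complete and simply connected with nonpositive sectional curvature. Neither the iterates nor the noise are assumed to be bounded. Fix $v\in\MM$, write $r(w)=d(w,v)$, and assume the following.
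\begin{enumerate}
\item There is $S>0$ such that $\langle\exp_w^{-1}(v),\nabla C(w)\rangle\leq0$ whenever $r(w)^2>S$.
\item The sectional curvature is at least $-a^2$ for some $a>0$.
\item There is a continuous function $f:\MM\to[1,\infty)$ such that
$$
f(w)^2\geq\EE_z\Bigl[\norm{H(z,w)}^2\bigl(1+a\,r(w)+a\norm{H(z,w)}\bigr)\Bigr].
$$
\end{enumerate}
These conditions follow from those of \cite{bonnabel}, where the inner product in Assumption 1 is negative and $f^2$ must also dominate a fourth-order moment.\footnote{The first assumption is displayed in \cite{bonnabel} with an infimum over $r(w)^2>S$. The accompanying text and the proof show that a supremum is meant. With an infimum, $C(w)=w$ and $H=1$ on $\RR$ would be a counterexample.}

\begin{thm}\label{thm3}
Under Assumptions 1--3, consider the algorithm
$$
w_{t+1}=\exp_{w_t}(u_t),\qquad u_t=-\frac{\gamma_t}{f(w_t)}H(z_t,w_t).
$$
Almost surely, the sequence $w_t$ is bounded, $C(w_t)$ converges and $\nabla C(w_t)\to0$.
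\end{thm}

\begin{proof}
Assumption 3 gives $\EE_t\norm{u_t}^2\leq\gamma_t^2$, and hence $\EE_t\norm{u_t}\leq\gamma_t$. Put $r_t=r(w_t)$. Since $\abs{r_{t+1}-r_t}\leq\norm{u_t}$, each $r_t$ is square integrable.

\emph{The trajectories are bounded.} As in \cite{bottou,bonnabel}, we use a Lyapunov function that vanishes on a ball. Let $y_t=(r_t-\sqrt S)_+$ and $\theta_t=y_t/r_t\in[0,1]$, with $\theta_t=0$ if $y_t=0$. We have $y_{t+1}\leq(y_t+r_{t+1}-r_t)_+$ and $2r_t(r_{t+1}-r_t)\leq r_{t+1}^2-r_t^2$, so
$$
y_{t+1}^2\leq y_t^2+2y_t(r_{t+1}-r_t)+\norm{u_t}^2\leq y_t^2+\theta_t(r_{t+1}^2-r_t^2)+\norm{u_t}^2.
$$
Let $\Gamma=\max(1,\sup_t\gamma_t)$, so that $\norm{u_t}\leq\Gamma\norm{H(z_t,w_t)}$. Inequality \eqref{compare:eq} of Appendix B and Assumption 3 give
$$
\EE_t(r_{t+1}^2-r_t^2)\leq\frac{2\gamma_t}{f(w_t)}\langle\exp_{w_t}^{-1}(v),\nabla C(w_t)\rangle+\Gamma\gamma_t^2.
$$
By Assumption 1, the inner product is nonpositive whenever $\theta_t\neq0$. Therefore $\EE_ty_{t+1}^2\leq y_t^2+(\Gamma+1)\gamma_t^2$. The nonnegative supermartingale $y_t^2+(\Gamma+1)\sum_{s\geq t}\gamma_s^2$ converges a.s., so $\sup_tr_t<\infty$ a.s.

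\emph{Bounded trajectories satisfy the conclusion.} Let $K$ be the closed ball with center $v$ and integer radius $n\geq1$. It is compact. Let $\tau$ be the first time at which $w_t\notin K$. As $n$ varies, the events $\{\tau=\infty\}$ cover almost all trajectories, so it suffices to prove the conclusion a.s.\ on each of them.

Choose a compactly supported $C^2$ function $\tilde C$ equal to $C$ on a neighborhood of $K$. Its Hessian is bounded on all of $\MM$, say by $L$. Integrating along geodesics, we see that \eqref{cost:eq} and \eqref{grad:eq} hold for $\tilde C$ and $R=\exp$, with no restriction on $u$. So the bounded process $Y_t=\tilde C(w_{\min(t,\tau)})+L\sum_{s\geq t}\gamma_s^2$ satisfies
$$
\EE_tY_{t+1}\leq Y_t-\mathbf 1_{\{t<\tau\}}\frac{\gamma_tg_t^2}{\max_Kf}.
$$
Thus $Y_t$ converges a.s. Summing expectations, and using $\EE_t\norm{u_t}\leq\gamma_t$, we also get
$$
\EE\sum_{t<\tau}g_t^2\norm{u_t}\leq\EE\sum_{t<\tau}\gamma_tg_t^2<\infty.
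$$
On $\{\tau=\infty\}$, the functions $\tilde C$ and $C$ agree near every iterate. Hence, a.s.\ on this event, $C(w_t)$ converges and \eqref{sums:eq} holds. The second paragraph of the proof of Theorem \ref{thm1} then gives $g_t\to0$.
\end{proof}

The lemma of \cite{alber} would not apply directly here, because it requires the increments to be $O(\gamma_t)$ along each trajectory. Orabona's extension of it to unbounded noise \cite{orabona} adds up the noise vectors, which on a manifold lie in different tangent spaces. The sequence \eqref{mono:eq} involves only the lengths of the steps.

\section{Examples}\label{examples:sec}

We check the hypotheses on two examples adapted from \cite{bonnabel}.

\subsection{Tracking an eigenvector}

Let $z$ be a bounded random vector of $\RR^n$ and let $\Sigma=\EE zz^T$. On the unit sphere, take
$$
C(w)=-\tfrac12w^T\Sigma w,\qquad H(z,w)=-(I-ww^T)zz^Tw,\qquad R_w(u)=\frac{w+u}{\norm{w+u}}.
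$$
Then \eqref{retr:eq} is a normalized form of Oja's rule. By Theorem \ref{thm2}, a.s.\ $w_t^T\Sigma w_t$ has a limit $\lambda$ and $\Sigma w_t-\lambda w_t\to0$. So $\lambda$ is an eigenvalue of $\Sigma$, and $w_t$ approaches its eigenspace.

\subsection{Computing a Karcher mean}

Let $z$ be uniform on points $x_1,\dots,x_N$ of a Hadamard manifold satisfying Assumption 2. Take $C(w)=\frac12\EE_zd(w,z)^2$ and $H(z,w)=-\exp_w^{-1}(z)$. Choose any $v$, and $S>\max_ir(x_i)^2$. In nonpositive curvature the law of cosines reads
$$
2\langle\exp_w^{-1}(v),\exp_w^{-1}(z)\rangle\geq r(w)^2+d(w,z)^2-r(z)^2,
$$
which gives Assumption 1. As $\norm H\leq\alpha:=r+\sqrt S$, Assumption 3 holds with $f^2=\max\{1,\alpha^2(1+ar+a\alpha)\}$. By Theorem \ref{thm3}, a.s.\ the iterates are bounded and all their cluster points are critical. The cost is strictly geodesically convex, so $w_t$ converges a.s.\ to its only critical point, the Karcher mean.

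\section{Conclusion}

The convergence of Riemannian stochastic gradient descent comes down to two monotonicity properties. Up to convergent series, the cost decreases on average, and the cube of the gradient norm increases along every trajectory. The first property is classical. The second removes the need for quasi-martingales, for a second-order expansion of the gradient norm, and for any analysis of crossings.

\section*{Appendix A: Doing without the martingale convergence theorem}

In Theorems \ref{thm1} and \ref{thm2}, the proof that $g_t\to0$ does not use Doob's theorem. The convergence of $Y_t$ can also be obtained by telescoping, in the spirit of the pathwise proofs of Doob's inequalities \cite{acciaio}.

The process $Y_t$ stays in an interval of some length $B$. Its increments $\delta_t=Y_{t+1}-Y_t$ satisfy $\EE_t\delta_t\leq0$ by \eqref{descent:eq}, and $\abs{\delta_t}\leq b\gamma_t$ for a constant $b$ by \eqref{cost:eq}. Fix $n$, and for $t\geq n$ let
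$$
p_t=\max_{n\leq s\leq t}Y_s-Y_t,\qquad q_t=Y_t-\min_{n\leq s\leq t}Y_s.
$$
Then $p_{t+1}=(p_t-\delta_t)_+$ and $q_{t+1}=(q_t+\delta_t)_+$, so
$$
p_{t+1}^2+q_{t+1}^2\leq p_t^2+q_t^2+2(q_t-p_t)\delta_t+2\delta_t^2.
$$
Since $\abs{q_t-p_t}\leq B$ and $\EE_t\delta_t\leq0$, we have $\EE[(q_t-p_t)\delta_t]\leq-B\,\EE\delta_t$. Summing from $p_n=q_n=0$ gives
$$
\EE(p_t+q_t)^2\leq2\,\EE(p_t^2+q_t^2)\leq4B(\EE Y_n-\ell)+4b^2\sum_{s\geq n}\gamma_s^2,
$$
where $\ell$ is the limit of the nonincreasing sequence $\EE Y_t$. As $t\to\infty$, $p_t+q_t$ increases to a limit that is at least $\limsup Y_s-\liminf Y_s$. By monotone convergence, the right-hand side therefore bounds $\EE(\limsup Y_s-\liminf Y_s)^2$. It tends to $0$ as $n\to\infty$, so $Y_t$ converges a.s.

\section*{Appendix B: The squared distance on a Hadamard manifold}

Theorem \ref{thm3} uses the following textbook facts \cite[Chapters 11 and 12]{lee}. On a Hadamard manifold, the function $r^2=d(\cdot,v)^2$ is smooth, with gradient $-2\exp_w^{-1}(v)$ at $w$. If the sectional curvature is at least $-a^2$, the Hessian comparison theorem bounds the eigenvalues of the Hessian of $r^2/2$ above by $ar\coth(ar)$, read as $1$ at $v$. This is at most $1+ar$. Along the geodesic $s\mapsto\exp_w(su)$, $0\leq s\leq1$, we have $r\leq r(w)+\norm u$. Taylor's formula therefore gives
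\begin{equation}\label{compare:eq}
r(\exp_w(u))^2-r(w)^2\leq-2\langle\exp_w^{-1}(v),u\rangle+\norm u^2\bigl(1+a\,r(w)+a\norm u\bigr).
\end{equation}

\end{document}
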